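# First-best welfare from repeated records: a one-stratum principle for local privacy and communication constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-best treatment welfare over $d$ strata when each of $n$ participants holds $m$ i.i.d. records and reports through a constrained channel. The constraint may be any family of finite channels closed under local preprocessing. It enters through one number: the fraction $\gamma$ of Fisher information that a message can retain about an event of probability $\min\{1/2,m/d\}$. With public randomness, and once $n\gamma$ and $nm\gamma/d$ exceed polylogarithmic thresholds, minimax squared error is $d/(nm\gamma)$ up to logarithmic factors, with or without sequential interaction. This is also the rate for the treatment effect in one prespecified stratum. The upper bound allows unknown stratum probabilities and, under overlap, unknown propensities. It extends to every Lipschitz additive functional.

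For a fair trial with uniform strata and participant-level pure local privacy with $\varepsilon\le1$, we obtain exact orders. If $m\le d^{1-\eta}$ for fixed $\eta>0$, the risk has the order of the one-record risk with $w=\lceil d/m\rceil$ strata, for every $n$ and even under full interaction. For every $m$ and all sufficiently large $n$, the sequential risk has order $\frac{d}{nm\varepsilon^2}\{w/\log(ew)+\log(ed)\}$. Minimax policy regret remains at least of order $\min\{1,d/\sqrt{nm\varepsilon^2}\}$, so valuing the best policy can be polynomially cheaper than learning it.

## 1 Introduction

Before investing in a personalized treatment rule, a decision maker wants to know what the best such rule is worth. That number may be cheaper to obtain than the rule itself. Existing results under local privacy suggest that the saving is small. For a fair trial with $d$ uniform strata and one record per participant, [FBW] proves that minimax squared error for first-best welfare has order

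$$
\rho(t,d)=\begin{cases}\dfrac{d^2}{t\log(ed)},& t\ge d^2\log(ed),\\[2ex] \min\left\{1,\dfrac{\log^2\!\big(e+d^2\log(ed)/t\big)}{\log^2(ed)}\right\},& t<d^2\log(ed),\end{cases}
$$

where $t=n\varepsilon^2$. For large $t$, this improves on estimating every treatment contrast by only a logarithm. That paper leaves open repeated records, unknown stratum probabilities and propensities, communication-efficient reporting, and policy regret.

This paper treats these questions together. It shows that the cost of valuing is governed by the cost of measuring *one* stratum. With one record and $\varepsilon\le1$, measuring one stratum happens to cost as much as measuring all of them, which hides the distinction.

Let each participant hold $m$ records. The participant may be a clinic, or a person observed in $m$ independently drawn contexts. Theorem 1 determines the squared error, up to logarithms and above polylogarithmic resource thresholds, for every constraint that allows arbitrary local preprocessing. Its main cases are as follows.

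| Constraint on a participant's report | Squared error, up to logarithms |
|---|---|
| none, or a single bit | $d/(nm)$ |
| $\varepsilon$-privacy of all $m$ records, $\varepsilon\le1$ | $d^2/(nm^2\varepsilon^2)+d/(nm\varepsilon^2)$ |
| $\varepsilon$-privacy of all $m$ records, $\varepsilon\ge1$ | $d^2/(nm^2e^\varepsilon)+d/(nm)$ |

Thus, for $\varepsilon\le1$ and $m\le d$, a participant with $m$ records is worth about $m^2$ participants with one. For $m\ge d$ and constant $\varepsilon$, local privacy costs only logarithmic factors.

In the trial model of [FBW], with $\varepsilon\le1$, we also determine the logarithms. For $m\le d^{1-\eta}$, the risk has order $\rho(t,\lceil d/m\rceil)$ at every sample size (Theorem 2). Theorem 3 covers every $m$ for sequential protocols and large $n$. Policy learning gains at most a factor $m$ (Theorem 4).

The paper proceeds from related work to the model, the procedure and its precision, and the interpretation. The appendices contain the proofs.

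## 2 Related work

**Nonsmooth functionals.** Polynomial approximation and moment matching give logarithmic gains over plug-in estimation [Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018]. Under one-record local privacy, Butucea and Issartel [2021] study power sums and Butucea et al. [2023] study the quadratic functional. Issartel [2026] proves general lower bounds for additive functionals under noninteractive privacy, and finds that plug-in type estimators attain the optimal polynomial rates for entropy and power sums. [FBW] contracts moment-matched mixtures under sequential privacy. We reuse its symmetric family, its coordinate-by-coordinate comparison of priors, and its one-record estimator.

**Several records per participant.** Acharya et al. [2023] show that learning a distribution under user-level privacy has total-variation error of order $d/\sqrt{mt}$ when $\varepsilon<1$ and $t\gtrsim d\log m$. Canonne et al. [2025] give uniformity tests with the same gain of a factor $m$. They also note a test whose guarantee involves $nm^2$, but find it inferior for testing. From Acharya et al. we borrow a coin estimator and the device of reporting the first record in a block. Theorem 4 is a regret version of their learning bound. We know of no earlier minimax rates for nonsmooth functionals in this setting.

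**General constraints.** Acharya et al. [2020] and Barnes et al. [2020] bound learning or testing through information summed over coordinates. Our quantity concerns a single rare event. Ordentlich and Polyanskiy [2022] reduce contraction coefficients to binary inputs, and Lemma 5 contains a rare-event analogue. We use the standard product form of interactive transcripts [Duchi and Rogers, 2019].

**Subsampling and adaptive measurement.** Measuring a few coordinates accurately and many coarsely is the idea behind multilevel Monte Carlo [Giles, 2008; Giles and Goda, 2019] and precision sampling [Andoni et al., 2011]. Giles and Haji-Ali [2019] choose inner sample sizes adaptively. Two preprints of Dewasurendra [2026], known to us only by title, concern optimal rates for nested expectations with kinks. We therefore claim no priority for the $\log d$ term of Theorem 3 in models that sample one coordinate at a time. Our converse must cover arbitrary private functions of all the records. It tracks a Gaussian posterior under adaptive linear queries, as Lee and Wadhwa [2026] do for a variance test.

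## 3 Repeated records, disclosure rules, and welfare

Throughout, $n,m\ge1$ and $d\ge2$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes comparison within such constants. A subscript indicates additional dependence.

### 3.1 Population and welfare

A record is $(X,A,Y)\in[d]\times\{0,1\}^2$: a stratum, a treatment, and the outcome $Y=Y^A$.

**Assumption 1 (Sampling).** The $nm$ records are i.i.d. Each participant holds a *batch* of $m$ of them.

Write $\mu_{aj}=E[Y^a\mid X=j]$ and $\theta_j=\mu_{1j}-\mu_{0j}$. First-best welfare is

$$V(P)=\sum_{j=1}^d P(X=j)\max\{\mu_{0j},\mu_{1j}\}.$$

**Definition 1 (Causal classes).** Fix a known $\kappa\in(0,1/2]$. In the observational class $\mathcal U_d$, treatment is independent of $(Y^0,Y^1)$ given $X$, and all propensities lie in $[\kappa,1-\kappa]$. The trial class $\mathcal V_d\subset\mathcal U_d$, studied in [FBW], also has uniform strata, propensities $1/2$, and $\mu_{aj}\in[1/4,3/4]$.

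**Definition 2 (Lipschitz additive functional).** Let $p_j\in\mathbb R^4$ collect the probabilities $P(X=j,A=a,Y=y)$. A Lipschitz additive functional is $\Phi(P)=\sum_j\varphi_j(p_j)$, where each $\varphi_j:\mathbb R^4\to\mathbb R$ is 1-Lipschitz for the $\ell_1$ norm and $\varphi_j(0)=0$.

### 3.2 Collection and statistical criteria

**Definition 3 (Disclosure rule).** A disclosure rule $\mathcal W$ is a nonempty family of channels between finite sets. It must be closed under applying any randomized map to the input first.

Examples include $(\varepsilon,\delta)$-privacy, Rényi privacy, bounds on message length or capacity, and intersections of these. The channel's input is the whole batch.

**Definition 4 (Protocols).** Every protocol may use an independent public seed, which is included in the transcript $Z$.

- In a sequential protocol (SI), each participant sends one message through a channel in $\mathcal W$, chosen using the seed and earlier messages.
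- In a noninteractive protocol (NI), the choice uses only the seed.
- For pure $\varepsilon$-privacy, a fully interactive protocol (FI) may query each participant any finite number of times. For each seed, changing one batch changes the probability of each transcript by a factor of at most $e^\varepsilon$.

For a class $\mathcal C$, target $\Phi$ and model $\mathcal M$, let $\mathfrak R_{\mathcal C}(\Phi;\mathcal M)$ be the minimax mean squared error over protocols and estimators. Let $\mathfrak H_{\mathcal C}(\Phi;\mathcal M)$ be the minimax expected length of intervals with coverage at least $0.90$ throughout $\mathcal M$.

### 3.3 The signed experiment

Put $S=(2A-1)(2Y-1)$ and $F(\theta)=d^{-1}\sum_j|\theta_j|$. On $\mathcal V_d$,

$$E[S\mid X=j]=\theta_j,\qquad V(P)=E_PY+F(\theta)/2.$$

For $\theta\in[-1/2,1/2]^d$, let $P_\theta\in\mathcal V_d$ have arm means $(1\pm\theta_j)/2$. It gives probability $(1+s\theta_j)/(4d)$ to each record with stratum $j$ and sign $s$, and $V(P_\theta)=1/2+F(\theta)/2$. All lower bounds use this family.

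### 3.4 Resource scales

**Definition 5 (Retention).** Let $\lambda=\min\{1/2,m/d\}$. For a binary-input channel with output laws $W_0,W_1$, put

$$D(W)=\sum_z\frac{(W_1(z)-W_0(z))^2}{(1-\lambda)W_0(z)+\lambda W_1(z)},\qquad \gamma=\lambda(1-\lambda)\sup_{W\in\mathcal W}D(W)\in[0,1].$$

Thus $\gamma$ is the largest fraction of the Fisher information in a Bernoulli$(\lambda)$ bit that survives disclosure. We also write

$$N=n\gamma,\quad \tau=\frac{mN}{d},\quad \Lambda=\log(e+mdN),\quad L=\log(ed),\quad w=\Big\lceil\frac dm\Big\rceil,\quad L_w=\log(ew).$$

**Proposition 1 (Values of the retention).** If the rule permits one noiseless bit, then $\gamma=1$. For $(\varepsilon,\delta)$-privacy,

$$\gamma=\frac{\delta+\chi}{1+\chi},\qquad \chi=\lambda(1-\lambda)(e^\varepsilon-1)^2e^{-\varepsilon}.$$

## 4 Minimax precision and an attaining procedure

### 4.1 The procedure

Each participant can compute a plug-in estimate from their own batch. Its bias is a sum over strata, which we estimate by sampling strata at several levels of precision.

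Let $\tilde p_j$ be the empirical version of $p_j$ in one batch, and put

$$r_j(p_j)=\varphi_j(p_j)-E\varphi_j(\tilde p_j).$$

This is a known function. Maximal coupling of the records shows that it is 2-Lipschitz, and we extend it to $\mathbb R^4$ with the same constant. The constant $C_1$ and the scalar estimators below come from Lemma 1.

**Algorithm 1 (Local plug-in with sampled corrections).**

1. Use $\lfloor n/2\rfloor$ participants to estimate the mean of $\sum_j\varphi_j(\tilde p_j)$.
2. Put $k_\ell=2^\ell\lceil C_1\Lambda^2/\gamma\rceil$. Take the largest integer $R\ge0$ with $6(R+1)k_R\le n/2$.
3. For each $\ell=0,\dots,R$, publicly draw $2^{R-\ell}$ independent uniform strata.
4. For each drawn stratum $j$, estimate $p_j$ by $\hat p_j^{\,\ell}$ and $\hat p_j^{\,\ell-1}$, using $k_\ell$ and $k_{\ell-1}$ fresh participants per cell. Record $d\{r_j(\hat p_j^{\,\ell})-r_j(\hat p_j^{\,\ell-1})\}$. Omit the second estimate and term when $\ell=0$.
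5. Average the recorded values within each level, and add these averages to the estimate from step 1.

### 4.2 Precision under an arbitrary disclosure rule

**Theorem 1 (One-stratum principle).** There are universal $c,C$ with the following property. Let $\mathcal W$ be any disclosure rule, and suppose that Assumption 1 holds, $N\ge C\Lambda^2$ and $\tau\ge L$. Then, for $\mathcal C\in\{\mathrm{NI},\mathrm{SI}\}$:

(a) *(One stratum.)*
$$\frac c\tau\le\mathfrak R_{\mathcal C}(\theta_1;\mathcal V_d)\le\frac{C\Lambda^4}{\tau}.$$

(b) *(Welfare.)*
$$\frac{c}{L\tau}\le\mathfrak R_{\mathcal C}(V;\mathcal V_d)\le\mathfrak R_{\mathcal C}(V;\mathcal U_d)\le\frac{C\Lambda^6}{\kappa^2\tau}.$$
The same bounds hold for $\mathfrak H_{\mathcal C}^2$.

(c) *(General targets.)* Algorithm 1 estimates every Lipschitz additive functional with mean squared error at most $C\Lambda^6/\tau$, at every law of the record.

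### 4.3 Exact orders under participant-level privacy

Here the rule is pure $\varepsilon$-privacy with $0<\varepsilon\le1$, Assumption 1 holds, and $t=n\varepsilon^2$.

**Theorem 2 (Records divide the number of strata).** Fix $\eta\in(0,1)$ and suppose $m\le d^{1-\eta}$. For every $n$ and every $\mathcal C\in\{\mathrm{NI},\mathrm{SI},\mathrm{FI}\}$,

$$\mathfrak R_{\mathcal C}(V;\mathcal V_d)\asymp_\eta\mathfrak H_{\mathcal C}(V;\mathcal V_d)^2\asymp_\eta\rho\big(t,\lceil d/m\rceil\big).$$

The case $m=1$ recovers the frontier of [FBW]. When $m$ approaches $d$, a second source of error appears.

**Theorem 3 (All batch sizes in large samples).** For every $m,d,\varepsilon$ there is $n_0(m,d,\varepsilon)$ such that, for $n\ge n_0$,

$$\mathfrak R_{\rm SI}(V;\mathcal V_d)\asymp\mathfrak H_{\rm SI}(V;\mathcal V_d)^2\asymp\frac{d}{mt}\left\{\frac{w}{\log(ew)}+\log(ed)\right\}.$$

The comparison constants are universal.

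The rate is $d^2/(t\log(ed))$ at $m=1$ and $d\log(ed)/(mt)$ for $m\ge d$. The logarithm moves from the denominator to the numerator.

### 4.4 Analytical ingredients

A private participant can report on $w$ strata as accurately as on one. Polynomial approximation on one such block gives the first term in Theorem 3. The second term is the cost of correcting for the other strata when their contrasts occupy many scales.

The general converse treats one contrast as a complex variable. Changing that contrast affects only batches containing its stratum, so the retention controls the transcript polynomial. For the second term in Theorem 3, we simulate private messages by Gaussian linear measurements and prove a Poincaré inequality for adaptive posteriors.

## 5 Policy learning, total variation, and interpretation

### 5.1 The cost of learning the policy

The regret of a policy is $V(P)$ minus the welfare that it attains.

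**Theorem 4 (Regret).** Under Assumption 1 and pure $\varepsilon$-privacy with $\varepsilon\le1$, every fully interactive protocol has worst-case expected regret at least $c\min\{1,d/\sqrt{mt}\}$ on $\mathcal V_d$. If $m\le d$, a noninteractive protocol attains this order.

### 5.2 Total variation on the full simplex

Total-variation distance between the record law and any known reference is, apart from an additive constant, a Lipschitz additive functional. For the uniform reference, it equals $F(\theta)/2$ at $P_\theta$. Under the conditions of Theorem 1, its risk on the full simplex therefore lies between $c/(L\tau)$ and $C\Lambda^6/\tau$, for every disclosure rule.

### 5.3 Interpretation for welfare reporting

Take $\varepsilon=1$ and a target accuracy $\alpha\le c/L$. When $m=\lfloor\sqrt d\rfloor$, valuing needs on the order of $d/(\alpha^2L)$ participants, while learning needs $d^{3/2}/\alpha^2$. When $m=d$, valuing needs $\alpha^{-2}\operatorname{polylog}(d/\alpha)$ participants, while learning needs $d/\alpha^2$. A private survey can therefore determine what personalization is worth while being far too small to recover the rule.

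### 5.4 Limitations and future work

Participants share one distribution, and their records are independent. Heterogeneous sites and strata fixed within a participant are not covered. Neither is record-level privacy within a batch, which is not closed under preprocessing. The procedures use public randomness.

The logarithmic powers in Theorem 1 are not optimized. Exact orders remain open for $\mathcal U_d$, for rules other than pure privacy with $\varepsilon\le1$, and for small $n$ when $m\ge d^{1-o(1)}$.

# Appendices

## A Estimation bounds

### A.1 Cited inputs

**(I1)** For every even $K\ge2$, there are two probability laws on $[-1,1]$ whose moments agree through degree $K$ and whose absolute first moments differ by at least $c/K$. This is Bernstein's approximation bound with duality [Cai and Low, 2011, Section 3].

**(I2)** Let $x\in[-1/2,1/2]^w$ and $\varepsilon\le1$. Suppose that $k\ge2$ participants hold i.i.d. pairs $(J,S)$ with law $(1+sx_j)/(2w)$. A noninteractive $\varepsilon$-private protocol estimates $w^{-1}\sum_j|x_j|$ with squared error at most $C\rho(k\varepsilon^2,w)$ [FBW, Theorem 3, whose premise is Bernstein's published limit]. For $w=1$, a clipped absolute sample mean suffices. Note that $\rho(t,w)\le Cw^2/(tL_w)$ for all $t$.

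**(I3)** Suppose that $k\ge C\log(2m)/\varepsilon^2$ participants each hold $m$ Bernoulli$(q)$ draws, and $\varepsilon\le1$. A sequential $\varepsilon$-private protocol estimates $q$ with squared error at most $C/(mk\varepsilon^2)$ [Acharya et al., 2023, Section 3.1].

**(I4)** A martingale $M$ started at zero, with conditionally Gaussian increments and total conditional variance $Q$, satisfies $E|M|^p\le(4p)^{p/2}EQ^{p/2}$ for $p\ge2$. This is the continuous-martingale bound of Carlen and Krée [1991], applied after Brownian interpolation.

**(I5)** Every binary-input $(\varepsilon,\delta)$-private channel is a post-processing of the channel that reveals its input with probability $\delta$ and otherwise applies $\varepsilon$-randomized response [Kairouz et al., 2015].

### A.2 Estimating one statistic

**Lemma 1 (Scalar estimation).** There is a universal $C_1\ge1$ such that $k\le n$ participants with $k\gamma\ge C_1\Lambda^2$ can do either of the following noninteractively.

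(a) Estimate a cell probability $p$ with squared error at most $C\Lambda^4(\lambda+mp)/(m^2k\gamma)$.

(b) Estimate $E\Psi$ with squared error at most $Cm\Lambda^3/(k\gamma)$, where the batch statistic $\Psi\in[-m,m]$ changes by at most 2 when one record changes.

*Proof.* In case (a), let $\Psi$ be the cell count. Write $\mu_P=E_P\Psi$.

1. *Bounded features.* Choose a binary channel with $D=D(W)\ge\gamma/(2\lambda)$, and put $M=(1-\lambda)W_0+\lambda W_1$. Send a Bernoulli$(q)$ bit through it. The statistic $\lambda+(W_1-W_0)(Z)/(DM(Z))$ is unbiased for $q$. The message law is at most $(2+q/\lambda)M$, so the variance is at most $(4\lambda+2q)/\gamma$.

   Let $\operatorname{tri}(y)$ be the distance from $y$ to the nearest integer. Consider the features
   $$g_{\ell,a}=\operatorname{tri}(2^{-\ell}\Psi+a/4)-\operatorname{tri}(a/4),\qquad a\in\{0,1\},\quad 0\le\ell\le\log_2(48m).$$
   There are $O(\Lambda)$ of them, and each vanishes when $\Psi=0$. Estimate the means of their positive and negative parts on separate groups, using randomized rounding and medians of means. With probability at least $1-e^{-4\Lambda}$, all feature means are estimated to within
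   $$\xi_P=C\Lambda\sqrt{(\lambda+q_P)/(k\gamma)}.$$
   Here $q_P=\min\{1,\mu_P\}$ in (a) and $q_P=1$ in (b). A large $C_1$ ensures $\xi_P\le1/96$.

2. *Concentration.* Bernstein's and McDiarmid's inequalities give $P(|\Psi-\mu_P|>h_P)\le e^{-4\Lambda}$. Here $h_P=\min\{2m,C\Lambda\sqrt{1+\mu_P}\}$ in (a) and $h_P=\min\{2m,C\sqrt{m\Lambda}\}$ in (b).

3. *Decoding.* Consider the compact set of record laws $P'$ whose feature means all lie within $\xi_{P'}$ of the estimates. Output the smallest $\mu_{P'}$ in this set, or zero if it is empty.

   On the event in step 1, $P$ belongs to the set. Hence $\Delta=\mu_P-\mu_{P'}\ge0$, $h_{P'}\le h_P$ and $\xi_{P'}\le\xi_P$. Put $H=\max\{h_P,\Delta\}$ and choose $2^\ell\in(12H,24H]$. The interval $[\mu_{P'}-h_P,\mu_P+h_P]$ has length below $2^\ell/4$, so one of the two features at level $\ell$ is affine on it, with slope $\pm2^{-\ell}$. On $[-m,m]$, that feature differs from its affine extension by at most $4m2^{-\ell}$. Therefore
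   $$\Delta\le48H\xi_P+8me^{-4\Lambda},\qquad\text{so}\qquad \Delta\le96h_P\xi_P+16me^{-4\Lambda}.$$

   The squared error is thus at most $Ch_P^2\xi_P^2+Cm^2e^{-4\Lambda}$, and $m^2e^{-4\Lambda}\le\lambda/(k\gamma)$. This proves (b). For (a), use $(1+\mu)(\lambda+\min\{1,\mu\})\le3(\lambda+\mu)$ and divide by $m^2$. ∎

### A.3 Private estimation from blocks

Assume pure privacy with $\varepsilon\le1$. Participants have *block access* to $x\in[-1/2,1/2]^d$ if, for any announced set of $w$ strata, each can generate a pair $(J,S)$ with $J$ uniform on that set and $E[S\mid J=j]=x_j$. Smaller sets can be padded. Any $x_j$ can be replaced by zero by randomizing its sign.

On $\mathcal V_d$ with $m\le d$, a participant takes the first record in the block, or a uniform pair if there is none. This gives block access to

$$x=\beta\theta,\qquad\beta=1-(1-w/d)^m\ge1-1/e.\tag{1}$$

Besides (I2), block access supplies two private measurements.

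- *Vector measurement.* Release $w$ independent signs, all fair except coordinate $J$, which has mean $S\tanh(\varepsilon/2)$. Rescaling gives an unbiased observation of each $x_j$ in the block, bounded by $b=4w/\varepsilon$.
- *Signed-sum measurement.* For $c_j\in\{0,\pm1\}$, randomized response on $c_JS$ gives an unbiased observation of $w^{-1}\sum_jc_jx_j$, bounded by $4/\varepsilon$.

Put $R=\lceil\log_2(d/w)\rceil\le2L$ and $d_\ell=\min\{2^\ell w,d\}$. Starting from $\mathcal S_R=[d]$, let $\mathcal S_{\ell-1}$ be a uniform subset of $\mathcal S_\ell$ of size $d_{\ell-1}$. Write $\operatorname{av}_\ell$ for the average over $\mathcal S_\ell$. If each vector $e^\ell$ is determined before $\mathcal S_{\ell-1}$ is drawn, orthogonality of martingale differences gives

$$E\Big[\sum_{\ell=1}^R(\operatorname{av}_\ell e^\ell-\operatorname{av}_{\ell-1}e^\ell)\Big]^2\le\sum_{\ell=1}^R\frac{E\operatorname{av}_\ell[(e^\ell)^2]}{d_{\ell-1}}.\tag{2}$$

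**Lemma 2 (Noninteractive block estimator).** With block access and $n\ge4$, a noninteractive protocol estimates $F(x)$ with squared error at most $C\rho(t,w)+C\min\{1/w,\,wL^2/t\}$.

*Proof.* Use half the participants and (I2) to estimate $\operatorname{av}_0|x|$ by $\hat F_0$. Since $E(\operatorname{av}_0|x|-F(x))^2\le1/w$, this proves the first alternative.

For the second, split each $\mathcal S_\ell$, $\ell\ge1$, into at most $2^\ell$ blocks. Give each block $\lfloor n/(2^{\ell+1}R)\rfloor$ vector measurements. Let $\hat x^\ell$ be the sample means, or zero when this number vanishes. In either case, $E(\hat x_j^\ell-x_j)^2\le C2^\ell Rw^2/t$. Output

$$\hat F_0+\sum_{\ell=1}^R\big(\operatorname{av}_\ell|\hat x^\ell|-\operatorname{av}_{\ell-1}|\hat x^\ell|\big).$$

The error is $\hat F_0-\operatorname{av}_0|x|$ plus the sum in (2), with $e^\ell=|\hat x^\ell|-|x|$. That sum has second moment at most $CR^2w/t$. All sets can be drawn in advance from the seed. ∎

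**Lemma 3 (Sequential block estimator).** With block access and $n$ sufficiently large given $d,\varepsilon$, a sequential protocol estimates $F(x)$ with squared error at most $C(w/t)(w/L_w+L)$.

*Proof.* We first describe a run of random length. For an integer $k\ge1$, put

$$n'=2^RkL,\quad t'=n'\varepsilon^2,\quad k_\ell=2^{R-\ell}k,\quad\sigma_\ell^2=2b^2/k_\ell,\quad I=\lceil L\rceil.$$

Then $\sigma_\ell^2/d_{\ell-1}=64wL/t'$ for $1\le\ell\le R$.

1. *Sign tests.* For $\ell=R,\dots,1$, test each stratum of $\mathcal S_\ell$ that has not yet received a sign. A test has at most $I$ steps. At each step, group the active strata into blocks and give each block $k_\ell$ fresh vector measurements. A stratum leaves this level's test as soon as its running mean has magnitude at most $\sigma_\ell$. If it never leaves, it receives the sign $\hat s_j$ of its final mean and joins a set $\mathcal G_\ell$.

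   By the Azuma–Hoeffding inequality, the running mean at step $i$ deviates by at least $y$ with probability at most $2e^{-iy^2/\sigma_\ell^2}$. This has three consequences for a stratum with value $x$:

   - It leaves with probability at most $\pi_\ell(x)=\min\{1,C\sigma_\ell^4/x^4\}$.
   - If $|x|\le\sigma_\ell/2$, its expected number of steps is at most $C$.
   - It receives a wrong sign with probability at most $2e^{-I(1+x^2/\sigma_\ell^2)}$.

2. *Cost.* Put $\pi_{R+1}=1$. Stratum $j$ is tested at level $\ell$ with probability at most $(d_\ell/d)\pi_{\ell+1}(x_j)$. Incomplete blocks cost at most $I\sum_\ell k_\ell\le I2^Rk$. The expected number of participants is therefore at most
   $$2^Rk\Big[I+\max_x\sum_{\ell=1}^R\big(C+I\,\mathbf 1\{|x|>\sigma_\ell/2\}\pi_{\ell+1}(x)\big)\Big]\le Cn',$$
   because the $\sigma_\ell$ are geometric.

3. *Decomposition.* Let $e_j^\ell=|x_j|$ if $j$ has no sign after level $\ell$, and let $e_j^\ell=0$ otherwise. Telescoping gives
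   $$F(x)=\sum_{\ell=1}^R\frac1{d_\ell}\sum_{j\in\mathcal G_\ell}|x_j|+\sum_{\ell=1}^R(\operatorname{av}_\ell e^\ell-\operatorname{av}_{\ell-1}e^\ell)+\operatorname{av}_0e^1,\tag{3}$$
   with $e^1=|x|$ if $R=0$. We discard the middle sum. By (2), its second moment is at most
   $$\frac{64wL}{t'}\max_x\sum_\ell\frac{x^2}{\sigma_\ell^2}\pi_\ell(x)\le\frac{CwL}{t'}.$$
   We estimate the last term by (I2) with $\lceil n'\rceil$ participants, after zeroing the signed strata. Its squared error is at most $Cw^2/(t'L_w)$.

4. *The signed part.* Replace $|x_j|$ by $\hat s_jx_j$ in the first sum. At level $\ell$, this changes the sum by at most $C\sigma_\ell e^{-I/2}$ in $L^2$. The total squared error is at most $C\sigma_R^2/d\le CwL/t'$.

   Split each $\mathcal G_\ell$ into blocks, each with weight $w/d_\ell$. The total weight $\Omega$ is at most $2+\sum_\ell|\mathcal G_\ell|/d_\ell\le R+2$. Identity (3), with each $|x_j|$ replaced by 1, shows that $E\Omega\le3$. Each of $\lceil n'\rceil$ participants draws a block proportionally to its weight and makes a signed-sum measurement. Their mean, multiplied by $\Omega$, estimates the signed part with squared error at most $16E\Omega^2/t'\le CL/t'$.

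5. *A fixed budget.* Give attempt $a=1,2,\dots$ a budget of $n2^{-a}$ participants. Use the largest $k$ for which the expected-cost bound is at most one eighth of that budget. Abort on overflow, and report the first completed attempt.

   Attempt $a$ is reached with probability at most $8^{1-a}$, and its uninterrupted run has squared error at most $C2^a(w/t)(w/L_w+L)$. These contributions sum to the stated bound. If no $k\ge1$ is available, output zero. This has probability $O(n^{-3})$ for fixed $d$. ∎

## B Contraction and decision lower bounds

### B.1 Separated mixtures

**Lemma 4 (as in [FBW, Lemma 4]).** Suppose that two priors place the target within $\Delta/8$ of $v$ and $v+\Delta$, respectively, with probability at least $0.95$. If their transcript mixtures are within total variation $0.1$, then worst-case squared error is at least $c\Delta^2$ and honest length is at least $c\Delta$.

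*Proof.* Threshold an estimate at the midpoint. The two testing errors sum to at least $0.9$. Under one prior, the estimation error is therefore at least $3\Delta/8$ with probability at least $0.4$. Under the first mixture, an honest interval meets both neighborhoods with probability at least $0.6$. Its length is then at least $3\Delta/4$. ∎

### B.2 Contraction at a complex contrast

Fix a protocol, a seed value, and all coordinates of $\theta$ except $\theta_j=u$. The transcript mass function $p_u$ under $P_\theta$ is a polynomial in $u$, so it extends to $u\in\mathbb C$.

**Lemma 5 (Complex contraction).** For $|u|^2\le d/m$,

$$\sum_z|p_u(z)|\le\exp(8\tau_*|u|^2).\tag{4}$$

One may take $\tau_*=\tau$ for a sequential protocol under any disclosure rule. One may take $\tau_*=t\lambda m/d$ for a fully interactive $\varepsilon$-private protocol with $\varepsilon\le1$.

*Proof.* Let $E$ average over a batch $\mathbf x$ at $u=0$, and put

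$$\sigma(\mathbf x)=\prod_{k:X_k=j}(1+uS_k)-1.$$

Then $E\sigma=0$ and $E|\sigma|^2=(1+|u|^2/d)^m-1\le2m|u|^2/d$. Moreover, $\sigma$ vanishes outside the event $\mathcal E$ that stratum $j$ appears. This event has probability at most $2\lambda$.

1. *Sequential protocols.* Let $W_{\mathbf x}$ be a channel in $\mathcal W$. Put $\bar W=EW_{\mathbf x}$ and $M_{\mathbf x}=(1-\lambda)\bar W+\lambda W_{\mathbf x}$. At each message, Cauchy–Schwarz gives
   $$|E\sigma W_{\mathbf x}|^2=|E\sigma(W_{\mathbf x}-\bar W)|^2\le E\Big[|\sigma|^2\frac{(W_{\mathbf x}-\bar W)^2}{M_{\mathbf x}}\Big]\,E[\mathbf 1_{\mathcal E}M_{\mathbf x}].$$
   The last factor is at most $3\lambda\bar W$. By closure under preprocessing, $(\bar W,W_{\mathbf x})$ is a binary channel in $\mathcal W$. Hence
   $$\sum_z\frac{|E\sigma W_{\mathbf x}(z)|^2}{\bar W(z)}\le6\gamma E|\sigma|^2.$$
   It follows that $p_u/p_0=\prod_i(1+s_i)$, where under $p_0$ each $s_i$ has conditional mean zero and conditional second moment at most $6\gamma E|\sigma|^2$. Cauchy–Schwarz gives $\sum_z|p_u|\le(1+6\gamma E|\sigma|^2)^{n/2}$, which implies (4).

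2. *Full interaction.* Given the batches, a possible transcript has probability $\prod_if_{i,z}(\mathbf x_i)$. Each $f_{i,z}$ varies by a factor of at most $e^\varepsilon$. Again $p_u/p_0=\prod_i(1+s_i)$, now with $s_i=E[\sigma f_{i,z}]/Ef_{i,z}$. Pointwise,
   $$|s_i|^2\le(2\varepsilon E|\sigma|)^2\le q,\qquad q=8\lambda\varepsilon^2E|\sigma|^2.$$
   For each nonempty set $\mathcal I$ of participants, summing over transcripts gives
   $$\sum_zp_0(z)\prod_{i\in\mathcal I}\operatorname{Re}s_i=E\prod_{i\in\mathcal I}\operatorname{Re}\sigma(\mathbf x_i)=0.\tag{5}$$
   Use $|1+s_i|\le1+q/2+\operatorname{Re}s_i$ and expand the product. This gives $\sum_z|p_u|\le(1+q/2)^n$, which implies (4). ∎

**Lemma 6 (Moment-matching converse).** Suppose that (4) holds, and put $r^2=\min\{L/\tau_*,d/m\}$. On the family $P_\theta$, welfare risk and squared honest length are at least

$$c\min\{1,r^2\}\min\{1,\log^2(e+r)/L^2\}.$$

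*Proof.* By Cauchy's formula, the $k$th coefficient of $p_u$ has $\ell_1$ norm at most $e^{8L}r^{-k}$. Take two laws on $[-a,a]$, with $a\le\min\{1/2,r/2\}$, whose moments agree through degree $K$. Changing the product prior one coordinate at a time bounds the total variation between the mixtures by

$$de^{8L}\sum_{k>K}(a/r)^k.\tag{6}$$

Use the laws in (I1), scaled by $a=r/(e+2r)$. Let $K$ be the least even integer at least $12L/\log(e+2r)$. Then (6) is at most $de^{-4L}<0.01$. The welfare means differ by at least $ca/K$, with $K\le14L$. Their standard deviations are at most $a/\sqrt d$. For $d$ above a universal $d_0$, Chebyshev's inequality and Lemma 4 prove the claim.

For $d\le d_0$, use point masses at $0$ and $a=c(d_0)\min\{1,r\}$, and apply (6) with $K=0$. ∎

### B.3 Gaussian measurements

A *sensing protocol* adaptively chooses vectors $v_1,\dots,v_n$, possibly using a seed, and observes $\langle v_i,\theta\rangle+\xi_i$. The $\xi_i$ are independent standard normal variables. Put $Q_j=\sum_iv_{ij}^2$. The protocol has *budget* $(B,w)$ if always $\sum_jQ_j\le B$ and $Q_j\le B/w$.

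With the other coordinates fixed, the likelihood ratio of $\theta_j=u$ to $\theta_j=0$ is

$$\mathcal L(u)=\exp(uM-u^2Q_j/2).$$

Here $M=\sum_iv_{ij}\xi_i$ under $\theta_j=0$. We write $E_0$ for expectation under that law.

**Lemma 7 (Simulation).** Fix $m,d$ and $\varepsilon\le1$, and put $B=16\pi tm/d$. Every sequential $\varepsilon$-private protocol under $P_\theta$ can be simulated by a sensing protocol with budget $(B,w)$. As $n\to\infty$, the total-variation error tends to zero, uniformly over protocols and $\|\theta\|_2\le n^{-1/3}$.

*Proof.* Let $T_j=\sum_k\mathbf 1\{X_k=j\}S_k$ be the signed count in a batch, and let $E$ denote expectation at $\theta=0$. The $T_j$ are centered and orthogonal, with $ET_j^2=m/d$ and $E|T_j|\le\min\{m/d,\sqrt{m/d}\}$.

For the current channel, put $\bar W=EW_{\mathbf x}$ and $\mathbf a(z)=E[TW_{\mathbf x}(z)]/\bar W(z)$. The message law is

$$\bar W(z)\{1+\langle\mathbf a(z),\theta\rangle+O(\|\theta\|_2^2)\},\tag{7}$$

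with a constant depending only on $m,d$. Privacy gives $|W_{\mathbf x}/\bar W-1|\le2\varepsilon$. Bessel's inequality then gives $\|\mathbf a\|_2^2\le4\varepsilon^2m/d$, and the bound on $E|T_j|$ gives $\mathbf a_j^2\le8\varepsilon^2m/(dw)$.

Draw $z,z'$ independently from $\bar W$, and measure along $v=\sqrt{\pi/2}\,(\mathbf a(z)-\mathbf a(z'))$. Output $z$ if the response is positive, and $z'$ otherwise. These vectors respect the budget. The output law is $2\bar W(z)\Pr(\xi\le\langle v,\theta\rangle\mid z)$. Since $\sum_z\bar W(z)\mathbf a(z)=0$, it also has the form (7).

Each step therefore contributes $O(\|\theta\|_2^4)$ to the Kullback–Leibler divergence. The total is $O(n^{-1/3})$, and Pinsker's inequality applies. ∎

**Lemma 8 (Poincaré inequality for adaptive posteriors).** Apply any sensing protocol to $G\sim N(0,I_d)$. For every polynomial $f$,

$$\operatorname{Var}\big(E[f(G)\mid Z]\big)\le E\big\|E[\nabla f(G)\mid Z]\big\|_2^2.$$

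*Proof.* After $i$ measurements, the posterior is $N(\mathbf m_i,\Sigma_i)$, where

$$\mathbf m_i=\mathbf m_{i-1}+b_i\zeta_i,\qquad\Sigma_i=\Sigma_{i-1}-b_ib_i^\top,\qquad b_i=\frac{\Sigma_{i-1}v_i}{\sqrt{1+v_i^\top\Sigma_{i-1}v_i}}.$$

Given the past, $b_i$ is fixed and $\zeta_i$ is standard normal. Let $f_i$ and $g_i$ be the posterior means of $f$ and $\nabla f$. Both are martingales, and $\partial f_i/\partial\zeta_i=b_i^\top g_i$. The one-dimensional Gaussian Poincaré inequality and Jensen's inequality give

$$E(f_i-f_{i-1})^2\le E(b_i^\top g_i)^2\le E(b_i^\top g_n)^2.$$

Sum over $i$ and use $\sum_ib_ib_i^\top=I_d-\Sigma_n\preceq I_d$. ∎

Write $H_2(x)=x^2-1$ and $H_3(x)=x^3-3x$.

**Lemma 9 (One coordinate).** Fix the other coordinates. Let $\theta_j=a(u+G)$, where $a>0$, $u\in[0,1]$ and $G\sim N(0,1)$. Then

$$E\big(E[H_2(G)\mid Z]\big)^2\le C\,E_0\min\{1,a^2Q_j\}^2.$$

*Proof.* Rescale so that $a=1$. Put $q_0=1/200$ and $\mathcal E=\{Q_j>q_0\}$. Stop just before the first measurement that would take the running value of $Q_j$ above $q_0$. The stopped transcript determines $\mathcal E$, and equals the full transcript outside $\mathcal E$.

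Let $M,Q,\mathcal L$ now denote the stopped quantities. Then $Q\le q_0$ and $\mathcal L(x)\le e^{x^2/8+2M^2}$. By Jensen's inequality, the contribution of $\mathcal E$ is at most

$$E[\mathbf 1_{\mathcal E}H_2(G)^2]=E_0\big[\mathbf 1_{\mathcal E}E_G\{H_2(G)^2\mathcal L(u+G)\}\big]\le CE_0[\mathbf 1_{\mathcal E}e^{2M^2}].$$

The contribution of its complement is at most

$$E_0\frac{\{E_GH_2(G)\mathcal L(u+G)\}^2}{E_G\mathcal L(u+G)}\le CE_0\big[(M^2+Q)^2e^{5M^2}\big].$$

For the numerator, $H_2$ is orthogonal to affine functions, and $|\mathcal L(x)-1-xM|\le C(1+x^4)(M^2+Q)e^{x^2/8+2M^2}$. The denominator is at least $ce^{-M^2}$ by Jensen's inequality.

The two contributions total at most $CE_0[\mathbf 1_{\mathcal E}+Q^2+M^4e^{5M^2}]$. By (I4),

$$E_0M^4e^{5M^2}\le E_0Q^2\sum_{k\ge0}\frac{(5q_0)^k(16+8k)^{k+2}}{k!}\le CE_0Q^2,$$

since $40eq_0<1$. Finally, $\mathbf 1_{\mathcal E}+Q^2\le C\min\{1,Q_j\}^2$. ∎

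**Lemma 10 (Two hard pairs).** Let $d$ exceed a universal constant. There are two pairs of priors for which the means of $F(\theta)$ differ by amounts $\Delta$ satisfying, respectively,

$$\Delta^2\ge cw/(BL_w)\qquad\text{and}\qquad\Delta^2\ge cL/B.$$

Under each prior, $F(\theta)$ is within $\Delta/8$ of its mean with probability at least $0.99$. For every sensing protocol with budget $(B,w)$, the mixtures in each pair are within total variation $0.05$. The prior laws of $\sqrt B\,\theta$ do not depend on $B$.

*Proof.*

1. *Matched moments.* Put $\bar\tau=B/w$ and $r^2=L_w/\bar\tau$. For complex $|u|=r$, put $y=r|M|+r^2Q_j/2$. Since $Q_j\le\bar\tau$, (I4) gives, for $p\ge2$,
   $$E_0y^p\le(2\sqrt{pL_w}+L_w/2)^p\,E_0Q_j/\bar\tau.$$
   Consequently,
   $$E_0|\mathcal L(u)-1-uM|\le E_0\Big[\frac{r^2Q_j}2+\sum_{p\ge2}\frac{y^p}{p!}\Big]\le e^{CL_w}\frac{E_0Q_j}{\bar\tau}.$$
   By Cauchy's formula, each Taylor coefficient of $\mathcal L$ of order $k\ge2$ has $L^1$ norm at most $r^{-k}$ times this bound.

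   Scale the laws in (I1) by $r/e$, and mix each equally with a point mass at zero. Call the results $\nu_0,\nu_1$, and put $\nu_s=(1-s)\nu_0+s\nu_1$. Under $\nu_s^{\otimes d}$, each coordinate vanishes with probability at least $1/2$. Hence $\sum_jE[Q_j\mid\theta_j=0]\le2B$.

   By the product rule and moment matching, the $s$-derivative of the transcript mixture has $L^1$ norm at most
   $$2e^{CL_w-K}\sum_jE[Q_j\mid\theta_j=0]/\bar\tau\le4we^{CL_w-K}.$$
   An even $K\asymp L_w$ makes this at most $0.05$. The separation is at least $cr/L_w$. The standard deviation of $F$ is at most $r/\sqrt d$, so Chebyshev's inequality gives concentration.

2. *A prior with many scales.* Put $R=\lfloor\frac14\log_2d\rfloor$. Fix a nonzero smooth $\psi\ge0$, compactly supported in $(0,1)$, with $|\psi'''|\le1$. For $s\in[0,1]$ and $a>0$, generate the coordinates independently as follows.

   - With probability $1/2$, set the label $\ell_j=0$ and $\theta_j=0$.
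   - Otherwise, choose $\ell_j$ uniformly from $\{1,\dots,R\}$ and set $\theta_j=2^{\ell_j}a(U_j+G_j)$. Here $U_j$ has density $1+s2^{-\ell_j}\psi'''$ on $[0,1]$, and $G_j$ is an independent standard normal variable.

   Let $\phi$ be the normal density. Three integrations by parts show that the mean of $F$ increases between $s=0$ and $s=1$ by $a\int u\phi(u)\psi(u)\,du\asymp a$. Its variance is at most $2\cdot4^Ra^2/d\le2a^2/\sqrt d$, which gives concentration.

3. *Indistinguishability.* Let $h(Z)\in[0,1]$. Differentiate the product prior and integrate by parts three times in each $U_j$. This gives
   $$\partial_sE_sh=-E_s[h(Z)f],\qquad f=\sum_jc_jH_3(G_j),$$
   where $c_j=0$ for label zero, and otherwise
   $$c_j=\frac{2^{-\ell_j}\psi(U_j)}{1+s2^{-\ell_j}\psi'''(U_j)},\qquad|c_j|\le C2^{-\ell_j}.$$
   Given all labels and all $U_j$, the protocol is a sensing protocol for $G$, and $f$ has mean zero. Apply Lemma 8, using $H_3'=3H_2$. In its $j$th term, condition further on the other coordinates and apply Lemma 9. We obtain
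   $$|\partial_sE_sh|^2\le\frac CR\sum_jE_s\Big[\sum_{\ell=1}^R4^{-\ell}\min\{1,4^\ell a^2Q_j\}^2\,\Big|\,\ell_j=0\Big].$$
   The inner sum is at most $Ca^2Q_j$, by two geometric series. Label zero has probability $1/2$, so the right side is at most $Ca^2B/R$. Choose $a^2=cR/B$ and integrate over $s$. ∎

## C Guide to the main proofs

Theorem 1 combines Lemma 1 with Lemmas 5 and 6. Theorem 2 combines Lemma 2 with the same converse. Theorem 3 combines Lemma 3 with Lemmas 7 and 10.

All lower bounds for intervals come from Lemma 4. For upper bounds, an estimate with squared error at most $v$ gives an honest interval of radius $\sqrt{10v}$. Apart from textbook facts, the only external results used are (I1)–(I5).

## D Proofs of the main results

**Proof of Proposition 1.** The identity channel has $D=1/(\lambda(1-\lambda))$, and post-processing cannot increase Fisher information. Randomized response has

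$$D=\frac{(e^\varepsilon-1)^2}{e^\varepsilon+\lambda(1-\lambda)(e^\varepsilon-1)^2}.$$

By (I5), $\gamma=\delta+(1-\delta)\chi/(1+\chi)$. ∎

**Proof of Theorem 1.**

1. *General targets.* The condition $N\ge C\Lambda^2$ makes Algorithm 1 well defined, with $R\le2\Lambda$ and $k_R\gamma\ge cN/\Lambda$. Lemma 1(b) applies to $\Psi=m\sum_j\varphi_j(\tilde p_j)$. The first step of the algorithm therefore has squared error at most $C\Lambda^3/(mN)$.

   Lemma 1(a) and $\lambda\le m/d$ give
   $$d\sum_jE\|\hat p_j^{\,\ell}-p_j\|_1^2\le v_\ell,\qquad v_\ell=\frac{C\Lambda^4d}{mk_\ell\gamma}.$$
   Since $r_j$ is 2-Lipschitz, each recorded value at level $\ell\ge1$ has second moment at most $Cv_\ell$. The same holds at level zero, because $|r_j(p_j)|\le2\sqrt{\|p_j\|_1/m}$ and $k_0\gamma\le C\Lambda^2$.

   The correction therefore has variance at most $C\sum_\ell2^{\ell-R}v_\ell=C(R+1)v_R$. Its mean telescopes to $\sum_jEr_j(\hat p_j^{\,R})$. By Cauchy–Schwarz, its squared bias for $\sum_jr_j(p_j)$ is at most $Cv_R$. This proves (c).

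2. *Welfare.* On $\mathcal U_d$, $V=\sum_j\varphi(p_j)$ with
   $$\varphi(p)=\|p\|_1\max_a\frac{p_{a1}}{p_{a0}+p_{a1}},\qquad\varphi(0)=0.$$
   On the convex cone $\{p\ge0:p_{a0}+p_{a1}\ge\kappa\|p\|_1\text{ for }a=0,1\}$, each of the two branches has partial derivatives bounded by $2/\kappa$. Extend $\varphi$ to $\mathbb R^4$ with this Lipschitz constant and apply (c).

   For the converse, $N\ge L$ gives $L/\tau\le d/m$. Lemma 6 thus applies with $r^2=L/\tau\le1$ and gives $c/(L\tau)$.

3. *One stratum.* On $\mathcal V_d$, $\theta_1$ is $d$ times a signed sum of four cell probabilities. Lemma 1(a) gives the upper bound. Cauchy's formula in (4), at radius $\tau^{-1/2}$, shows that $\theta=0$ and $\theta=(c\tau^{-1/2},0,\dots,0)$ give transcript laws within total variation $0.1$. Lemma 4 gives the lower bound. ∎

**Proof of Theorem 2.** Here $d^\eta\le w\le2d/m$ and $\eta L\le L_w\le L$.

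1. *Upper bound.* For bounded $n$, $\rho(t,w)\ge c$ and a constant estimate suffices. Otherwise, estimate $E_PY$ by clipped randomized response on half the participants. Use (1) and Lemma 2 on the rest. The squared error is at most
   $$C\big[\rho(t,w)+\min\{1/w,wL^2/t\}+\min\{1,1/t\}\big].$$
   If $t\ge w^2L_w$, the extra terms are at most $C_\eta\rho(t,w)$, because $L^3\le C_\eta w$. If $w\le t<w^2L_w$, each is at most $1/w\le CL_w^{-2}\le C\rho(t,w)$. If $t<w$, then $\rho(t,w)\ge1/4$.

2. *Lower bound.* By Lemma 5, every fully interactive protocol satisfies (4) with $\tau_*=4t/w^2$. Apply Lemma 6. If $r^2=d/m$, then $r\ge1$ and $\log(e+r)\ge\eta L/4$, so the risk is at least $c\eta^2$.

   Otherwise, $r^2\ge y/4$, where $y=w^2L_w/t$. For $y\le1$, the bound is at least $cy/L^2$. For $y>1$, it is at least $c\min\{1,\log^2(e+y)/L^2\}$. Both are at least $c\eta^2\rho(t,w)$. The inclusions $\mathrm{NI}\subset\mathrm{SI}\subset\mathrm{FI}$ complete the proof. ∎

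**Proof of Theorem 3.** In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $m,d,\varepsilon$ fixed.

1. *Lower bound.* For $d$ below a universal constant, Lemma 6 gives $cd/(mt)$ for large $n$, which suffices. For larger $d$, take the priors in Lemma 10 with $B=16\pi tm/d$. Their scale is $O(n^{-1/2})$, so conditioning on $\|\theta\|_2\le n^{-1/3}$ changes them by $o(1)$ in total variation. Lemmas 7 and 4 give both lower bounds $cw/(BL_w)$ and $cL/B$.

2. *Upper bound for $m\le d$.* Estimate $E_PY$ with squared error $C/t$. Apply (1) and Lemma 3 to the other half of the participants, and use $w\le2d/m$.

3. *Upper bound for $m>d$.* Now $w=1$. Use a third of the participants, with one record each, to make vector measurements on all $d$ strata. With probability $1-o(1/n)$, every resulting estimate $\hat\theta_j$ is within $n^{-1/3}$ of $\theta_j$. The final estimate will be clipped to $[0,1]$, so we may work on this event.

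   Put $\mathcal N=\{j:|\hat\theta_j|\le n^{-1/3}\}$. Let the policy $\pi$ follow the sign of $\hat\theta_j$ outside $\mathcal N$, and toss a fresh fair coin on $\mathcal N$. Then
   $$V=2P(A=\pi(X),Y=1)+\frac1{2d}\sum_{j\in\mathcal N}|\theta_j|.$$
   By (I3), another third of the participants estimates the first term with squared error at most $C/(mt)$.

   For the second term, recall the signed count $T_j$ and put $g(\theta_j)=\frac12E\operatorname{sign}(T_j)$. This is an odd polynomial. At $\theta_j=0$, $ET_j^2=m/d$ and $ET_j^4\le4(m/d)^2$. Hölder's inequality gives
   $$g'(0)=\tfrac12E|T_j|\ge\tfrac14\sqrt{m/d}.$$
   Randomized rounding of $\frac12\operatorname{sign}(T_j)$ gives block access to $x_j=g(\theta_j)\mathbf 1\{j\in\mathcal N\}$. On $\mathcal N$, $|\theta_j|\le2n^{-1/3}$, so $|\theta_j|=|x_j|/g'(0)+O(1/n)$.

   Lemma 3 estimates $F(x)$ from the last third with squared error at most $CL/t$. Dividing by $2g'(0)$ estimates the second term with squared error at most $CdL/(mt)+O(n^{-2})$. ∎

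**Proof of Theorem 4.** Under $P_\theta$, the batch scores

$$\sigma_j=\sum_k\mathbf 1\{X_k=j\}\frac{S_k}{1+\theta_jS_k}$$

are centered and orthogonal, with variances at most $2m/d$. In the factorization from Lemma 5, the transcript score for $\theta_j$ is $\sum_is_{ij}$, where $s_{ij}=E[\sigma_jf_{i,z}]/Ef_{i,z}$. As in (5), these terms are orthogonal across participants. Bessel's inequality gives $\sum_js_{ij}^2\le8\varepsilon^2m/d$. The transcript Fisher information therefore satisfies $\sum_jI_{jj}(\theta)\le8tm/d$.

Encode a possibly randomized policy by $\hat s\in[-1,1]^d$. Its regret is $(2d)^{-1}\sum_j(|\theta_j|-\theta_j\hat s_j)$. Under the uniform prior on $[-a,a]^d$, integration by parts gives

$$\frac1d\sum_jE[\theta_j\hat s_j]=\frac1d\sum_jE\Big[\frac{a^2-\theta_j^2}{2}\,\partial_jE_\theta\hat s_j\Big]\le\frac{a^2}{2d}\sum_jE\sqrt{I_{jj}}\le\frac{a^2\sqrt{8tm}}{2d}.$$

Take $a=\frac12\min\{1,d/\sqrt{8tm}\}$. Since $E|\theta_j|=a/2$, the average regret is at least $a/8$.

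For the upper bound, suppose $m\le d$. If $n<m$, the claimed order is constant. Otherwise, split the strata into at most $m$ blocks of size at most $w$, and give each block $\lfloor n/m\rfloor$ vector measurements. By (1), each contrast is estimated with root mean squared error at most $Cd/\sqrt{mt}$. Following the estimated signs has regret at most $d^{-1}\sum_j|\hat\theta_j-\theta_j|$. ∎
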